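# A Short Proof of the Finite-Sample Risk Expansion of the k-Nearest-Neighbor Classifier for Smooth Two-Class Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Snapp and Venkatesh expanded the m-sample risk of the k-nearest-neighbor classifier in powers of $m^{-1/n}$. Their theorem concerns a fixed odd k and two classes in $\mathbb{R}^n$. The densities have uniform Taylor expansions on a compact support, their mixture is bounded away from zero there, and the classes do not overlap near the boundary. We give a short, self-contained proof, to every order that the smoothness allows and with the same remainder. Conditioning on the distance to the (k+1)-st neighbor yields functions of that distance whose expectations are exactly $m^{-j/n}$. The conditional probability of error is expanded in these functions, and the theorem follows by taking expectations. No integral has to be evaluated asymptotically.*

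## 1 Introduction

The k-nearest-neighbor classifier labels a point of $\mathbb{R}^n$ by a vote among the $k$ closest members of a reference sample of size $m$. Its limiting behavior is classical. For $k=1$ the limiting risk is at most twice the Bayes risk [5], and the Bayes risk itself is attained when $k\to\infty$ and $k/m\to0$ [14].

Snapp and Venkatesh [12] described how the limit is approached when $k$ is fixed and odd. Consider a two-class problem whose mixture density is bounded away from zero on a compact support. Suppose that the class densities are uniformly smooth to order $N+1$ across that support and do not overlap near its boundary. Then the risk satisfies

$$R_m=R_\infty+\sum_{j=2}^{N}c_j\,m^{-j/n}+O\big(m^{-(N+1)/n}\big).\tag{1}$$

Their journal article [13] extends the result to weighted $L^p$ metrics. The case $k=1$ is due to Psaltis, Snapp and Venkatesh [10], following work on the leading order by Cover [4] and by Fukunaga and Hummels [6].

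The proofs of (1) known to us rest on Laplace's method. In [12], the risk is written as an integral over the test point and its $k$ ordered neighbors. The integral is localized, its nested inner integrals are expanded, and the multidimensional Laplace method of Fulks and Sather [7] is applied. The resulting series is then rearranged by means of Stirling numbers.

The proof given here needs none of these steps. Fix the test point, and let $D$ be the distance to its $(k+1)$-st neighbor. We use two observations:

1. Given $D$, the probability of error is a function $G(D)$ that does not involve $m$.
2. For each $j\ge1$ there is a function of $D$, also free of $m$, whose expectation is *exactly* $m^{-j/n}$. At an interior test point, it vanishes to order exactly $j$ at $D=0$.

Matching Taylor coefficients expresses $G$ in terms of these functions, with an error bounded by a multiple of the first one omitted. The expectation of that expression is (1). Not even the distribution of $D$ has to be computed.

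Several ingredients are borrowed. Chaudhuri and Dasgupta [3] condition on the $(k+1)$-st neighbor to make the votes independent. Okuno and Shimodaira [8, Theorem 1] expand the class proportion in a small ball by dividing Taylor series, as we do. Percus and Martin [9] and Berrett, Samworth and Yuan [1] expand other nearest-neighbor statistics in the probability content of a ball. Their method inverts that content as a function of the radius and produces ratios of gamma functions, which need a further expansion to give powers of $m$.

Observation 2 removes both the inversion and the further expansion, and its use for this purpose appears to be new. The functions themselves come from Rao–Blackwell conditioning [2]. A related idea, designing a function of a neighbor distance to have a prescribed limiting expectation, is used in density functional estimation by Ryu et al. [11]. Our proof does not assume any result from these papers.

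Section 2 sets out the model, and Section 3 states the hypotheses and the theorem. Section 4 contains the complete proof, followed by the evaluation of $c_2$. Two examples appear in Section 5, and Section 6 concludes.

Throughout, $B(\rho,\mathbf{x})$ is the closed Euclidean ball of radius $\rho$ about $\mathbf{x}$, $V_n$ is the volume of the unit ball, $\Gamma$ is the gamma function, and $\nabla^2$ is the Laplacian. "Almost every" (a.e.) refers to Lebesgue measure.

## 2 The k-nearest-neighbor classifier

A labeled pattern is a random pair $(\mathbf{X},L)$ in $\mathbb{R}^n\times\{1,2\}$. Class $\ell$ has prior probability $P_\ell$, and its feature vectors have distribution $F_\ell$. We write $\mathcal S$ for the support of $P_1F_1+P_2F_2$, the smallest closed set of probability one. Every ball of positive radius centered in $\mathcal S$ has positive probability.

The reference sample consists of $m$ independent copies $(\mathbf{X}^1,L^1),\dots,(\mathbf{X}^m,L^m)$ of this pair. Fix an odd integer $k$ with $1\le k<m$. The *voters* at a point $\mathbf{x}$ are the $k$ reference patterns closest to $\mathbf{x}$, and the classifier returns the label held by most of them. Under Hypothesis H1 below, ties in distance have probability zero.

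## 3 Finite-sample risk

Let the test pattern $(\mathbf{X},L)$ be independent of the reference sample, and let $L'$ be the label returned at $\mathbf{X}$. The finite-sample risk under zero-one loss is

$$R_m=\mathbf{P}[L'\ne L].$$

### 3.1 Smoothness hypotheses

Fix an integer $N\ge2$. The hypotheses are numbered as in [12].

**H1.** The distributions $F_1,F_2$ have densities $f_1,f_2$.

**H2.** The support $\mathcal S$ is compact, and for some $\alpha>0$ the mixture density $f=P_1f_1+P_2f_2$ satisfies $f\ge\alpha$ a.e. on $\mathcal S$.

**H3.** The densities have uniformly bounded derivatives to order $N+1$ on $\mathcal S$, in the sense of Taylor's formula. That is, for some constant $M$, for $\ell=1,2$, and for a.e. $\mathbf{x}\in\mathcal S$,

$$|f_\ell(\mathbf{x}+\mathbf{y})-Q_{\ell,\mathbf{x}}(\mathbf{y})|\le M\|\mathbf{y}\|^{N+1}\quad\text{for a.e. }\mathbf{y}\text{ with }\mathbf{x}+\mathbf{y}\in\mathcal S.\tag{2}$$

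Here the Taylor polynomial $Q_{\ell,\mathbf{x}}$ has degree at most $N$ and constant term $f_\ell(\mathbf{x})$. Its coefficients are measurable in $\mathbf{x}$ and bounded by $M$.

**H4.** For some $t_0>0$, we have $f_1(\mathbf{x})f_2(\mathbf{x})=0$ at a.e. $\mathbf{x}\in\mathcal S$ within distance $t_0$ of the boundary $\partial\mathcal S$.

REMARKS: In [12], H3 is worded in terms of derivatives that are bounded almost everywhere, and it is used as the uniform Taylor formula (2). That interpretation matters: if the wording were taken to allow jumps inside $\mathcal S$, then (1) would be false (Section 5.2). Formula (2) holds, for example, whenever each $f_\ell$ agrees on $\mathcal S$ with a $C^{N+1}$ function on $\mathbb{R}^n$. If the same density vanishes throughout the boundary layer in H4, our proof needs (2) only on balls contained in $\mathcal S$. We require no regularity of $\partial\mathcal S$, and we do not need the assumption in [12] that the classes overlap on a set of positive measure.

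### 3.2 The main theorem

Write $\widehat P_\ell=P_\ell f_\ell/f$ for the posterior probability of class $\ell$.

**Theorem 3.1** (Snapp and Venkatesh [12]). *Let $k$ be odd, and assume H1–H4. There are constants $c_2,\dots,c_N$ and $C$, independent of $m$, such that for every $m>k$,*

$$\Big|R_m-R_\infty-\sum_{j=2}^{N}c_j\,m^{-j/n}\Big|\le C\,m^{-(N+1)/n},$$

*where*

$$R_\infty=\int_{\mathcal S}f\sum_{i=0}^{(k-1)/2}\binom ki\Big(\widehat P_1^{\,i+1}\widehat P_2^{\,k-i}+\widehat P_1^{\,k-i}\widehat P_2^{\,i+1}\Big)\,d\mathbf{x}.\tag{3}$$

REMARKS: The proof also gives the leading coefficient found in [12],

$$c_2=\frac{\Gamma(k+1+\frac2n)}{2(n+2)V_n^{2/n}\big((\frac{k-1}2)!\big)^2}\int_{\mathcal S}f^{1-2/n}\big(\widehat P_1\widehat P_2\big)^{\frac{k+1}2}\left(\frac{\nabla^2f_1}{f_1}+\frac{\nabla^2f_2}{f_2}-\frac{2\nabla^2f}{f}\right)d\mathbf{x},\tag{4}$$

where the integrand is taken to be zero wherever $f_1f_2=0$.

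## 4 Proof of the theorem

### 4.1 Two exact identities

For $\mathbf{x}\in\mathcal S$ and $\rho>0$, put

$$\psi_\ell(\rho,\mathbf{x})=P_\ell\int_{B(\rho,\mathbf{x})}f_\ell,\qquad \psi=\psi_1+\psi_2,\qquad q=\psi_1/\psi.$$

Thus $\psi$ is the probability of the ball, and $q$ is the proportion of class 1 within it. If $k$ independent votes each favor class 1 with probability $p$, then class 1 wins with probability

$$\mu(p)=\sum_{i>k/2}\binom ki p^i(1-p)^{k-i}.$$

Define

$$G(\rho,\mathbf{x})=\widehat P_1(\mathbf{x})\big(1-\mu(q)\big)+\widehat P_2(\mathbf{x})\,\mu(q),\qquad q=q(\rho,\mathbf{x}),\tag{5}$$

and let $G_0(\mathbf{x})$ be the same expression with $\widehat P_1(\mathbf{x})$ in place of $q$. Then (3) reads $R_\infty=\int_{\mathcal S}G_0f$.

Next, let $W_r$ denote the minimum of $r$ independent uniform variables on $(0,1)$. For $j\ge1$, put

$$h_j(u)=\frac{\big(-\log(1-u)\big)^{j/n}}{\Gamma(1+j/n)},\qquad \phi_j(u)=\mathbf{E}\,h_j(uW_k).$$

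Since $\mathbf{P}[-\log(1-W_r)>s]=e^{-rs}$, the moments of the exponential distribution give

$$\mathbf{E}\,h_j(W_r)=r^{-j/n}.\tag{6}$$

On $(0,1]$, the function $\phi_j$ is positive, increasing, and at most $\phi_j(1)=k^{-j/n}$. Moreover,

$$\phi_j(u)=u^{j/n}\theta_j(u),\quad\text{with }\theta_j\text{ positive and }C^\infty\text{ on }[0,\tfrac12].\tag{7}$$

Indeed, $-\log(1-u)=u(1+u/2+u^2/3+\cdots)$, so $h_j(u)=u^{j/n}\lambda_j(u)$ with $\lambda_j$ positive and $C^\infty$ on $[0,\frac12]$. Then $\theta_j(u)=\mathbf{E}\big[W_k^{j/n}\lambda_j(uW_k)\big]$ has the same properties.

Neither $G$ nor $\phi_j$ depends on $m$.

**Lemma 4.1.** *Assume H1, and let $m>k$. Fix $\mathbf{x}\in\mathcal S$ with $f(\mathbf{x})>0$, and let $D$ be the distance from $\mathbf{x}$ to its $(k+1)$-st nearest reference vector. Then*

$$\mathbf{E}\,G(D,\mathbf{x})=\mathbf{P}[L'\ne L\mid\mathbf{X}=\mathbf{x}]\qquad\text{and}\qquad\mathbf{E}\,\phi_j\big(\psi(D,\mathbf{x})\big)=m^{-j/n}\quad(j\ge1).$$

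*Proof.* Take a set $I$ of $k$ indices. Condition on the reference patterns outside $I$, and let $\rho$ be the least of their distances from $\mathbf{x}$. The patterns in $I$ are the voters precisely when each of them lies closer than $\rho$, and in that case $D=\rho$. This restricts each pattern in $I$ separately. Hence, given $D=\rho$, the voters (listed by index) are independent, and each is distributed as a labeled pattern conditioned to lie in $B(\rho,\mathbf{x})$.

In particular, class 1 wins with conditional probability $\mu(q(\rho,\mathbf{x}))$. The test label is independent of the reference sample, so the first identity follows.

For the second, note that $\psi(\cdot,\mathbf{x})$ is the continuous distribution function of $\|\mathbf{X}^i-\mathbf{x}\|$. The variables $U_i=\psi(\|\mathbf{X}^i-\mathbf{x}\|,\mathbf{x})$ are therefore independent and uniform, and their minimum $U$ has the law of $W_m$. This minimum is attained at a voter. Given $D=\rho$, the $k$ values $U_i$ of the voters are independent and uniform on $(0,\psi(\rho,\mathbf{x}))$, so $U$ has the conditional law of $\psi(\rho,\mathbf{x})W_k$. Thus

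$$\mathbf{E}[h_j(U)\mid D]=\phi_j\big(\psi(D,\mathbf{x})\big).$$

Take expectations and apply (6) with $r=m$. ∎

### 4.2 Expansion of the conditional risk

**Lemma 4.2.** *Assume H1–H4. There are bounded measurable functions $b_2,\dots,b_N$ on $\mathcal S$ and a constant $C$ such that, for a.e. $\mathbf{x}\in\mathcal S$ and every $\rho>0$,*

$$\Big|G(\rho,\mathbf{x})-G_0(\mathbf{x})-\sum_{j=2}^Nb_j(\mathbf{x})\,\phi_j\big(\psi(\rho,\mathbf{x})\big)\Big|\le C\,\phi_{N+1}\big(\psi(\rho,\mathbf{x})\big).\tag{8}$$

*Proof.* Discard the null set of points $\mathbf{x}$ excepted in H2–H4. All bounds below are uniform in the remaining $\mathbf{x}$. By H3 we can fix $t\in(0,t_0/2)$ so small that $MV_nt^n\le\frac12$ and

$$|f_\ell(\mathbf{x}')-f_\ell(\mathbf{x})|<\alpha\quad\text{for }\ell=1,2\text{ and a.e. }\mathbf{x}'\in\mathcal S\cap B(t,\mathbf{x}).\tag{9}$$

*Small balls in the interior.* Suppose that $\rho\le t$ and $\operatorname{dist}(\mathbf{x},\partial\mathcal S)>t$, so that $B(\rho,\mathbf{x})\subset\mathcal S$. Call a function on this range *regular* if it has the form

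$$g(\rho,\mathbf{x})=g_0(\mathbf{x})+g_1(\mathbf{x})\rho+\dots+g_N(\mathbf{x})\rho^N+O(\rho^{N+1})$$

with bounded measurable coefficients. Sums and products of regular functions are regular. So is $\Theta(g)$ when $\Theta$ is $C^\infty$ on a compact interval containing the values of $g$, by Taylor's formula for $\Theta$ about $g_0$.

Integrating (2) over a ball shows that

$$a_\ell=\rho^{-n}\psi_\ell=P_\ell\int_{\|\mathbf{y}\|\le1}f_\ell(\mathbf{x}+\rho\mathbf{y})\,d\mathbf{y}\tag{10}$$

is regular, with constant term $V_nP_\ell f_\ell(\mathbf{x})$. It has no linear term, because the ball is symmetric. The sum $a=a_1+a_2$ lies in $[\alpha V_n,MV_n]$. Hence $q=a_1/a$ is regular, with constant term $\widehat P_1$ and no linear term. By (5), $G-G_0$ is regular and is $O(\rho^2)$.

Since $\psi=\rho^na\le\frac12$, formula (7) gives

$$\phi_j(\psi)=\rho^j\cdot a^{j/n}\theta_j(\rho^na),\tag{11}$$

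and the factor multiplying $\rho^j$ is regular and bounded away from zero. So if a regular function is $O(\rho^j)$ with $j\le N$, we can cancel its $\rho^j$ term by subtracting $b_j(\mathbf{x})\phi_j(\psi)$, with $b_j$ bounded and measurable. The difference is regular and is $O(\rho^{j+1})$. Starting from $G-G_0$, do this for $j=2,\dots,N$ in turn. What remains is $O(\rho^{N+1})$, which by (11) is $O(\phi_{N+1}(\psi))$.

*Small balls near the boundary.* Suppose that $\rho\le t$ and $\operatorname{dist}(\mathbf{x},\partial\mathcal S)\le t$. By H4 one density vanishes at $\mathbf{x}$, say $f_2(\mathbf{x})=0$. For a.e. $\mathbf{x}'\in\mathcal S\cap B(t,\mathbf{x})$, (9) gives $f_2(\mathbf{x}')<\alpha\le f(\mathbf{x}')$, so $f_1(\mathbf{x}')>0$. As $\mathbf{x}'$ is within $t_0$ of the boundary, H4 forces $f_2(\mathbf{x}')=0$. Thus $q=\widehat P_1=1$ and $G=G_0$, and (8) holds with every $b_j(\mathbf{x})=0$.

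*Large balls.* The function $\psi(t,\cdot)$ is continuous and positive on the compact set $\mathcal S$, so it has a minimum $\delta>0$. For $\rho>t$ we therefore have $\phi_{N+1}(\psi)\ge\phi_{N+1}(\delta)>0$. The left side of (8) is bounded, so (8) holds once $C$ is large enough. ∎

*Proof of Theorem 3.1.* Put $\rho=D$ in (8) and take expectations. By Lemma 4.1,

$$\Big|\mathbf{P}[L'\ne L\mid\mathbf{X}=\mathbf{x}]-G_0(\mathbf{x})-\sum_{j=2}^Nb_j(\mathbf{x})\,m^{-j/n}\Big|\le C\,m^{-(N+1)/n}$$

for a.e. $\mathbf{x}\in\mathcal S$. Integrating against $f$ proves the theorem, with $c_j=\int_{\mathcal S}b_jf$. ∎

### 4.3 The leading coefficient

To verify (4), note that at an interior point $b_2$ is the ratio of the coefficients of $\rho^2$ in $G$ and in $\phi_2(\psi)$. The integral of $y_iy_j$ over the unit ball is $\delta_{ij}V_n/(n+2)$, so (10) gives

$$a_\ell=V_nP_\ell\Big(f_\ell+\frac{\nabla^2f_\ell}{2(n+2)}\rho^2\Big)+O(\rho^3),\qquad q=\widehat P_1+\frac{P_1P_2\,(f_2\nabla^2f_1-f_1\nabla^2f_2)}{2(n+2)f^2}\rho^2+O(\rho^3).$$

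We also have

$$\mu'(p)=\frac{k!}{\big((\frac{k-1}2)!\big)^2}\big(p(1-p)\big)^{\frac{k-1}2},\qquad\theta_2(0)=\frac{\mathbf{E}\,W_k^{2/n}}{\Gamma(1+\frac2n)}=\frac{k!}{\Gamma(k+1+\frac2n)}.$$

By (11), the coefficient of $\rho^2$ in $\phi_2(\psi)$ is $(V_nf)^{2/n}\theta_2(0)$. Where $f_1f_2>0$, formula (5) therefore yields

$$b_2=\frac{\Gamma(k+1+\frac2n)\,(\widehat P_1\widehat P_2)^{\frac{k+1}2}}{2(n+2)(V_nf)^{2/n}\big((\frac{k-1}2)!\big)^2}\,\big(\widehat P_2-\widehat P_1\big)\left(\frac{\nabla^2f_1}{f_1}-\frac{\nabla^2f_2}{f_2}\right).$$

Because $\nabla^2f/f=\sum_\ell\widehat P_\ell\,\nabla^2f_\ell/f_\ell$, the product of the last two factors equals the final factor of the integrand in (4).

Where $f_1f_2=0$, we have $b_2=0$ a.e. Near the boundary this holds by definition. In the interior, (2) forces $Q_{\ell,\mathbf{x}}=0$ at a.e. point of $\{f_\ell=0\}$, namely at its Lebesgue density points, so the $\rho^2$ term of $q$ vanishes there. This proves (4).

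## 5 Examples

### 5.1 A single neighbor

The second identity of Lemma 4.1 can be checked directly when $k=1$ and $j=n$. In that case

$$\phi_n(u)=-\int_0^1\log(1-uw)\,dw=1+\frac{(1-u)\log(1-u)}{u}=\frac u2+O(u^2).$$

The variable $\psi(D,\mathbf{x})$ is the second smallest of $m$ uniform variables, with density $m(m-1)u(1-u)^{m-2}$. Hence

$$\mathbf{E}\,\phi_n\big(\psi(D,\mathbf{x})\big)=1+m(m-1)\int_0^1(1-u)^{m-1}\log(1-u)\,du=1-\frac{m-1}{m}=\frac1m.$$

The leading term $u/2$ alone has expectation $1/(m+1)$, which would have to be expanded again in powers of $1/m$. The higher terms of $\phi_n$ supply exactly the required correction.

### 5.2 Uniform distributions

This example shows why H3 must exclude jumps. Take $n=k=1$ and $P_1=P_2=\frac12$, with $f_1$ uniform on $[0,2]$ and $f_2$ uniform on $[1,3]$. Hypotheses H1, H2 and H4 hold, and all derivatives of the densities vanish almost everywhere, but (2) fails.

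A test vector in $[1,2]$ is misclassified with probability $\frac12$ for every $m$. Such vectors account for all of $R_\infty=\frac14$.

For $m\ge3$, a test vector falls in $[1-\frac1m,1)$ with probability $\frac1{4m}$. It is then misclassified if $[1-\frac3m,1+\frac2m]$ contains just one reference pattern, and that pattern has class 2 and lies in $[1,1+\frac1m]$. Therefore

$$R_m-R_\infty\ge\frac1{4m}\cdot m\cdot\frac1{4m}\Big(1-\frac7{4m}\Big)^{m-1}\sim\frac{e^{-7/4}}{16\,m},$$

whereas (1) would give $R_m-R_\infty=O(m^{-2})$.

## 6 Concluding remarks

Under H1–H4, the expansion (1) is the expectation of a single deterministic estimate, (8), in which the sample size does not appear. The dependence on $m$ enters only through the moments (6) of an exponential variable. Each coefficient $c_j$ is the integral of a function obtained from the Taylor coefficients of the densities by finitely many eliminations.

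Sections 4.1 and 4.2 use no property of Euclidean balls beyond their being translates and dilates of one symmetric convex body. The same proof therefore gives Theorem 3.1 for any norm on $\mathbb{R}^n$, including weighted $L^p$ norms with $p\ge1$ (cf. [13]). Only the values of the constants, such as (4), depend on the norm.
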